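# A SHORT PROOF OF THE EQUIVALENCE OF OPTIMALITY CRITERIA FOR DISCRETE TIME CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski proved that six optimality criteria are equivalent for an undiscounted discrete-time control system with a compact set of states. His hypotheses include the asymptotic turnpike property, monotonicity of the technology, a weak controllability condition at the turnpike and the existence of a good program from the initial state. We give a short self-contained proof under the same hypotheses. It is a single cycle of implications, three of which need an argument, and it uses neither of the two earlier theorems on which the original proof rests.

2010 *Mathematics Subject Classification.* 49J99.

*Key words and phrases.* Agreeable program, asymptotic turnpike property, good program, local maximality, overtaking optimality.

## 1. Introduction and the main result

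When utilities are not discounted, their sum over an infinite horizon may diverge, and optimality has to be defined through finite horizons. Several definitions are in use. Overtaking optimality and good programs go back to von Weizsäcker [8] and Gale [3], agreeable plans to Hammond and Mirrlees [4], and local maximality to the work of Aubry and Le Daeron [1] in solid-state physics. Relations among such criteria are studied in [2, 6, 7, 10]. Zaslavski [12] showed that they coincide for a class of systems whose turnpike may lie on the boundary of the technology set, as it does in the Robinson–Solow–Srinivasan model [5]. The purpose of this paper is to simplify the proof of his theorem.

Let $X\subset R^n_+$ be compact, let $\Omega\subset X\times X$ be nonempty and closed, and let $v:\Omega\to R^1$ be bounded and upper semicontinuous. We write $\|\cdot\|$ for the Euclidean norm and $\ge$ for the coordinatewise order.

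A *program* is a finite or infinite sequence $x=\{x_t\}$ in $X$, indexed from $t=0$, whose consecutive pairs $(x_t,x_{t+1})$ belong to $\Omega$. We call it a program *from* $x_0$, and a program *on* $[0,T]$ if its last index is $T$. For integers $T\ge1$ put

$$J_T(x)=\sum_{t=0}^{T-1}v(x_t,x_{t+1}),\qquad 
\sigma(T,a)=\sup\{J_T(x):\ x\text{ is a program on }[0,T]\text{ from }a\}.$$

Fix $\bar x\in X$ and $\bar c>0$. An infinite program $x$ is *good* if the sequence $\{J_T(x)-Tv(\bar x,\bar x)\}_{T=1}^\infty$ is bounded. Throughout the paper we make the assumptions of [12].

**(A1)** The pair $(\bar x,\bar x)$ belongs to $\Omega$ and is a point of continuity of $v$.

**(A2)** $J_T(x)\le Tv(\bar x,\bar x)+\bar c$ for every $T\ge1$ and every program $x$ on $[0,T]$.

**(A3)** Every good program converges to $\bar x$.

**(A4)** Whenever $(a,b)\in\Omega$, $a'\in X$ and $a'\ge a$, some $b'\in X$ satisfies
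$$(a',b')\in\Omega,\qquad v(a',b')\ge v(a,b),\qquad 0\le b'-b\le a'-a.$$

**(A5)** For every $r>0$ there is $\delta>0$ such that, whenever $a,b\in X$ lie within distance $\delta$ of $\bar x$, some $b'\in X$ satisfies
$$(a,b')\in\Omega,\qquad b'\ge b,\qquad \|b'-\bar x\|\le r.$$

(In [12], (A5) has one more clause, which follows from the one stated here.)

An infinite program $x^*$ is called

- *overtaking optimal* if $\limsup_{T\to\infty}[J_T(y)-J_T(x^*)]\le0$ for every infinite program $y$ from $x_0^*$;
- *weakly optimal* if the same holds with $\liminf$ in place of $\limsup$;
- *locally maximal* if $J_T(y)\le J_T(x^*)$ for every $T\ge1$ and every program $y$ on $[0,T]$ from $x^*_0$ with $y_T\ge x_T^*$;
- *agreeable* if, given $T_0\ge1$ and $\epsilon>0$, for all sufficiently large $T$ there is a program $y$ on $[0,T]$ which coincides with $x^*$ on $[0,T_0]$ and satisfies $J_T(y)\ge\sigma(T,x_0^*)-\epsilon$.

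We prove the following result, which is Theorem 1.4 of [12].

**Theorem 1.1.** *Suppose that (A1)–(A5) hold, that $x^*$ is an infinite program, and that there is a good program $x'$ from $x_0^*$. Then the following are equivalent:*

(i) *$x^*$ is overtaking optimal;*

(ii) *$x^*$ is weakly optimal;*

(iii) *$x^*$ is locally maximal and good;*

(iv) *$x^*$ is locally maximal and $\lim_{t\to\infty}x_t^*=\bar x$;*

(v) *$x^*$ is locally maximal and $\liminf_{t\to\infty}\|x_t^*-\bar x\|=0$;*

(vi) *$x^*$ is agreeable.*

The proof in [12] imports two theorems from [9]. The first is the equivalence of (i) and (iv). The second is a turnpike theorem for approximately optimal finite programs, uniform in the horizon, which is applied once in each direction between (iv) and (vi). We use neither, and prove the cycle

$$\text{(i)}\Rightarrow\text{(ii)}\Rightarrow\text{(vi)}\Rightarrow\text{(iii)}\Rightarrow\text{(iv)}\Rightarrow\text{(v)}\Rightarrow\text{(i)}.$$

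Two observations make the turnpike theorem unnecessary. An agreeable program is good directly by (A2). To show that a weakly optimal program is agreeable, it suffices to compare it, at a single time, with a limit of finite-horizon optimal programs. The order of the cycle also means that local maximality has to be established only once.

The individual devices are not new. Properties (P1) and (P2) below and the change of one step near $\bar x$ all occur in [12]. We also follow [12] in deriving local maximality from (vi) and goodness from (v). Passing to a limit of finite-horizon programs is a standard compactness argument in turnpike theory; see [2, 11] for that theory.

## 2. An auxiliary result

Subtracting a constant from $v$ changes none of the assumptions or criteria, so from now on $v(\bar x,\bar x)=0$. Applying (A2) to the part of a program $x$ between times $N$ and $T$ gives

$$J_T(x)\le J_N(x)+\bar c,\qquad 1\le N\le T. \tag{2.1}$$

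We record two elementary properties.

**(P1)** *If an infinite program $x$ is not good, then $J_T(x)\to-\infty$.*

Indeed, the sums $J_N(x)$ are bounded above by (A2), so their infimum is $-\infty$, and (2.1) applies.

**(P2)** *Let $N\le T$, and let $w$ and $y$ be programs on $[0,N]$ and $[0,T]$, respectively, with $w_N\ge y_N$. Then $w$ extends to a program on $[0,T]$ such that*
$$J_T(w)-J_T(y)\ge J_N(w)-J_N(y).$$

Indeed, for $t=N,\dots,T-1$ in turn, (A4) gives $w_{t+1}\ge y_{t+1}$ with $(w_t,w_{t+1})\in\Omega$ and $v(w_t,w_{t+1})\ge v(y_t,y_{t+1})$.

The next lemma says that, at a late time, a good program can be redirected at small cost so as to dominate any state near $\bar x$.

**Lemma 2.1.** *Let $x$ be a good program and let $\epsilon>0$. There are an open neighborhood $U$ of $\bar x$ in $X$ and an integer $N_0\ge1$ such that, for all $N\ge N_0$ and $b\in U$, some program $w$ on $[0,N]$ satisfies*

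$$w_t=x_t\ \ (t<N),\qquad w_N\ge b,\qquad J_N(w)\ge J_N(x)-\epsilon.$$

*Proof.* By (A1), there is $r>0$ such that $|v|\le\epsilon/2$ at all pairs in $\Omega$ whose two entries are within distance $r$ of $\bar x$. Take $\delta\in(0,r]$ as in (A5) and put $U=\{b\in X:\|b-\bar x\|<\delta\}$. By (A3), there is $N_0$ such that $x_{N-1},x_N\in U$ for all $N\ge N_0$. For such $N$ and $b\in U$, (A5) gives $w_N\ge b$ with $(x_{N-1},w_N)\in\Omega$ and $\|w_N-\bar x\|\le r$. Replacing $x_N$ by $w_N$ changes only the last term of $J_N(x)$, and changes it by at most $\epsilon$. $\square$

## 3. Proof of Theorem 1.1

Write $\sigma_T=\sigma(T,x_0^*)$. Since $\sigma_T\ge J_T(x')$ and $x'$ is good, the numbers $\sigma_T$ are bounded below. By (2.1), there is therefore a constant $K$, independent of $T$, such that for every program $y$ on $[0,T]$,

$$J_T(y)\ge\sigma_T-1\quad\Longrightarrow\quad J_N(y)\ge-K\ \text{ for }N=1,\dots,T. \tag{3.1}$$

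The implications (i)⇒(ii) and (iv)⇒(v) are trivial, and (iii)⇒(iv) is (A3). Three implications remain.

**(ii) implies (vi).** The program $x^*$ is good, since otherwise $J_T(x')-J_T(x^*)\to+\infty$ by (P1). Suppose that it is not agreeable. Then there are $T_0\ge1$, $\epsilon>0$ and an infinite set $\mathcal T$ of integers $T>T_0$ such that

$$J_T(w)<\sigma_T-2\epsilon \tag{3.2}$$

whenever $T\in\mathcal T$ and $w$ is a program on $[0,T]$ which coincides with $x^*$ on $[0,T_0]$.

By compactness and upper semicontinuity, for each $T\in\mathcal T$ there is a program $y^T$ on $[0,T]$ from $x_0^*$ with $J_T(y^T)=\sigma_T$. After passing to a diagonal subsequence of $\mathcal T$, we may assume that $y_t^T\to y_t$ for each $t$. As $\Omega$ is closed, $y$ is an infinite program from $x_0^*$. Upper semicontinuity and (3.1) give

$$J_N(y)\ge\limsup_{T\in\mathcal T,\ T\to\infty}J_N(y^T)\ge-K\qquad\text{for all }N. \tag{3.3}$$

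So $y$ is good by (P1), and $y_t\to\bar x$ by (A3).

Let $U$ and $N_0$ be given by Lemma 2.1 for $x^*$ and $\epsilon$. Since $y_t\to\bar x$ and $x^*$ is weakly optimal, we can fix $N>\max\{N_0,T_0\}$ with

$$y_N\in U,\qquad J_N(y)<J_N(x^*)+\epsilon.$$

Because $U$ is open and (3.3) holds, some $T\in\mathcal T$ with $T\ge N$ satisfies

$$y^T_N\in U,\qquad J_N(y^T)<J_N(x^*)+\epsilon.$$

Lemma 2.1 with $b=y_N^T$ gives a program $w$ on $[0,N]$ which coincides with $x^*$ on $[0,T_0]$ and satisfies $w_N\ge y_N^T$ and $J_N(w)\ge J_N(x^*)-\epsilon$. Extend $w$ to $[0,T]$ by (P2). Then

$$J_T(w)-\sigma_T=J_T(w)-J_T(y^T)\ge J_N(w)-J_N(y^T)>-2\epsilon,$$

which contradicts (3.2).

**(vi) implies (iii).** Let $N\ge1$ and $\epsilon\in(0,1]$. There are $T>N$ and a program $y$ on $[0,T]$ which coincides with $x^*$ on $[0,N]$ and satisfies $J_T(y)\ge\sigma_T-\epsilon$. By (3.1), $J_N(x^*)=J_N(y)\ge-K$. As $N$ is arbitrary, $x^*$ is good by (P1).

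Now let $w$ be a program on $[0,N]$ from $x_0^*$ with $w_N\ge x_N^*=y_N$. Extending it by (P2), we get

$$J_N(w)-J_N(x^*)\le J_T(w)-J_T(y)\le\sigma_T-J_T(y)\le\epsilon.$$

As $\epsilon$ is arbitrary, $x^*$ is locally maximal.

**(v) implies (i).** Let $y$ be a good program from $x_0^*$, let $\epsilon>0$, and let $U$ and $N_0$ be given by Lemma 2.1 for $y$ and $\epsilon$. That lemma with $b=x_N^*$, together with the local maximality of $x^*$, shows that

$$J_N(x^*)\ge J_N(y)-\epsilon\qquad\text{whenever }N\ge N_0\text{ and }x_N^*\in U. \tag{3.4}$$

By (v), this covers infinitely many $N$. Taking $y=x'$ and using (P1), we see that $x^*$ is good. Hence $x_N^*\to\bar x$, and for each good $y$ from $x_0^*$ and each $\epsilon>0$ the inequality in (3.4) holds for all large $N$. Thus

$$\limsup_{N\to\infty}\,[J_N(y)-J_N(x^*)]\le0$$

for every good program $y$ from $x_0^*$. If $y$ is not good, the same difference tends to $-\infty$ by (P1). So $x^*$ is overtaking optimal, and Theorem 1.1 is proved. $\square$

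**Remark 3.1.** The proof uses neither the bound $b'-b\le a'-a$ in (A4) nor any property of the relation $\ge$ beyond (A4) and (A5). Theorem 1.1 therefore holds for any compact metric space $X$ with any binary relation $\ge$, once norms of differences are read as distances and the last condition in (A4) is replaced by $b'\ge b$. If the relation is equality, then (A4) is automatic, (A5) says that $(\bar x,\bar x)$ is an interior point of $\Omega$ in $X\times X$, and local maximality is optimality with both endpoints fixed. So the same proof covers the interior turnpike setting of [11].
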